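# A short proof of the classification of counters for iterative learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** Inductive inference; Language learning; Iterative learning; Counters

**Abstract.** Kötzing showed that six types of counter give an iterative learner exactly two levels of learning power. Unboundedness raises the learner above plain iterative learning, though not on classes of infinite languages, and strict monotonicity raises it further. We give a short, self-contained proof of this classification. The equivalences between counter types all come from one simulation, which needs no normal form for learners. The separation of the two levels, originally obtained with a self-learning class and the Operator Recursion Theorem, follows from the pigeonhole principle and two locking sequences. The separating class is explicit and uniformly decidable, and the lower bound also holds for non-computable learners.

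## 1. Introduction

This paper is about learners that receive the elements of a set of natural numbers one at a time and try to find a program enumerating that set. Suppose, for example, that the set has the form $\{x \mid x\geq n\}$. After seeing $7,12,5$, a learner may guess $n=5$, and it may lower this guess whenever a smaller number turns up. Its guesses then stabilize on a correct one, in whatever order the set is listed. This is success in the sense of Gold [5].

The learner in the example computes each guess from the previous guess and the newest datum alone. Such learners are called *iterative* [12,15]. Case and Moelius [3] proved that they become stronger when they are also told the number of the current step. Jain and Kinber [6] studied the same information for learners that receive counterexamples.

To locate the source of this gain, Kötzing [9,10] replaced the step number $i$ by a value $c(i)$. Here $c:\mathbb N\to\mathbb N$ is a *counter*, not necessarily computable, and the learner must succeed for all counters of a given *type*. His six types are:

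1. $\mathrm{Id}$, containing only the identity;
2. $\vec{\mathrm R}^!$, the strictly increasing counters;
3. $\vec{\mathrm R}$, the non-decreasing unbounded counters;
4. $\mathrm R_{\inf=\infty}$, the counters tending to infinity;
5. $\mathrm R_{\sup=\infty}$, the unbounded counters;
6. $\mathrm R_{\mathrm{onto}}$, the surjective counters.

We write $\mathbf{It}[R]$ for the collection of classes learnable iteratively with counters of type $R$ (this is $\mathbf{TxtCtr}[R]\mathbf{ItEx}$ in [10]). Without a counter we write $\mathbf{It}$. The main result of [10], consisting of its Theorems 4.1–4.6, is as follows.

**Theorem 1.1** (Kötzing). *The six counter types satisfy*
$$\mathbf{It}\ \subsetneq\ \mathbf{It}[\mathrm R_{\sup=\infty}]=\mathbf{It}[\mathrm R_{\mathrm{onto}}]=\mathbf{It}[\mathrm R_{\inf=\infty}]=\mathbf{It}[\vec{\mathrm R}]\ \subsetneq\ \mathbf{It}[\vec{\mathrm R}^!]=\mathbf{It}[\mathrm{Id}].$$
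*On classes of infinite languages, the first inclusion is an equality.*

We prove all of this theorem. Section 2 fixes notation, Section 3 describes the simulation, and Section 4 derives the equivalences and separations. The further results of [10] on transductive learning are not treated here.

### 1.1. Differences from earlier proofs

The only earlier proof of Theorem 1.1 that we know is Kötzing's. In [10], the equivalences take four separate arguments. These rest on a reduction to infinite languages and on several normal-form assumptions about the learner. We use one simulator with two settings of a parameter, and need neither the reduction nor the normal forms.

The largest saving is in the second separation. In [10] it is a diagonalization against a given learner, using infinitely many self-referential programs and a chain of seven claims. Our class is defined by three formulas that mention no programs.

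Several ideas are borrowed. From [10] we take the filling of counter gaps with pauses and the use of data as counter values, the latter attributed there to Case. The observation that a large batch of data cannot precede a small value of a strictly increasing counter also comes from [10]. There the batch size is tied to a running time, whereas here it is tied to how much the learner must memorize. Storing a simulated input in the conjecture and arguing on an equivalent text is an established technique; compare [3,8] and [11, Lemma 3.1]. Locking sequences are due to Blum and Blum [1], and hiding data behind one is the standard way to defeat an iterative learner [7].

For the first separation, [10] refers to a proof in [3]. We include an argument for completeness and claim no novelty for it. Its class and diagonalization are familiar from proofs that set-driven learning is restrictive; see [3,4,14].

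## 2. Mathematical preliminaries

Let $\varphi$ be an acceptable programming system, $W_e$ the domain of $\varphi_e$, and $\langle\cdot,\cdot\rangle$ a computable pairing bijection. A *language* is a set $W_e$, and $e$ is an *index* for it. Besides the s-m-n theorem, we use two textbook facts [13].

- *Padding.* There is a computable injection $\mathrm{pad}$ with $W_{\mathrm{pad}(e,\sigma)}=W_e$ for every $e$ and every finite sequence $\sigma$. Thus a conjecture can *store* finite information.
- *Kleene's recursion theorem.* For every partial computable $\psi$ there is an $e$ with $\varphi_e(y)=\psi(e,y)$ for all $y$. We need this only in Theorem 4.1.

A *datum* is a natural number or the pause symbol $\#$. Put $|x|=x$ for $x\in\mathbb N$, and $|\#|=0$. The *content* of a sequence of data is the set of numbers in it. A *text for* $L$ is an infinite sequence $T$ of data with content $L$. We write $T[t]$ for its prefix of length $t$, and denote concatenation by juxtaposition.

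### 2.1. Learning criteria

A *learner* $h$ consists of an initial conjecture $p_0$ and a partial computable update function. On a text $T$ with counter $c$ it produces the conjectures
$$p_{i+1}=h\bigl(p_i,T(i),c(i)\bigr).$$
A *mind change* is a step with $p_{i+1}\ne p_i$. The learner *converges to* $p$ if all $p_i$ are defined and all but finitely many equal $p$.[^1] It *learns $L$ with $R$* if it converges to an index for $L$ on every text for $L$ with every $c\in R$. A class belongs to $\mathbf{It}[R]$ if a single learner learns all its members with $R$. We define $\mathbf{It}$ in the same way, using learners $h(p,x)$ that ignore the counter.

Directly from the definitions, $\mathbf{It}\subseteq\mathbf{It}[R']\subseteq\mathbf{It}[R]$ whenever $R\subseteq R'$.

For a finite sequence $\sigma$ of data, let $h^*(\sigma)$ be the conjecture of $h$ after reading $\sigma$ with the identity counter.

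[^1]: In [10] a learner may also output "?", meaning no change of hypothesis. As usual for iterative learners, we read this as repeating the previous conjecture. An initial "?" can be replaced by a reserved index for $\emptyset$.

## 3. Simulation by inserting pauses

Fix a learner $g$. We build a learner that stores an input for $g$ and extends it only when the extension makes $g$ change its mind. Call a finite sequence $\rho$ *quiet after* $\sigma$ if $g^*(\sigma\rho')=g^*(\sigma)$ for every prefix $\rho'$ of $\rho$, including $\rho$ itself.

The parameter of the construction is a computable map $J$. To each datum $x$ and counter value $z$ it assigns an explicitly listed finite set $J(x,z)\subseteq\mathbb N$ with $z\in J(x,z)$. The learner $h_J$ stores a sequence $\sigma$, initially empty, and conjectures $\mathrm{pad}(g^*(\sigma),\sigma)$. On input $(x,z)$ it acts as follows.

- If $\#^jx$ is quiet after $\sigma$ for all $j\in J(x,z)$, it keeps $\sigma$. We say that $(x,z)$ is *skipped at* $\sigma$.
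- Otherwise it appends $\#^jx$ to $\sigma$, for the least $j\in J(x,z)$ for which $\#^jx$ is not quiet after $\sigma$.

Suppose that $g$ learns $L$ with $\mathrm{Id}$, and run $h_J$ on a text $T$ for $L$ with an unbounded counter $c$. Every finite sequence over $L\cup\{\#\}$ extends to a text for $L$, so $g^*$ is defined on it. Hence every step of $h_J$ is defined.

The *block* of a stored sequence $\sigma$ is the sequence that $h_J$ appends to it. If nothing is ever appended, we call $\sigma$ *final* and let its block be $\#^\infty$. The *simulated text* $S$ is the concatenation of all blocks in order. Its content is a subset of $L$ and includes every number received at a step that was not skipped.

**Lemma 3.1.** *If $g$ converges to an index for $L$ on $S$ with the identity counter, then $h_J$ converges to an index for $L$ on $T$ with $c$.*

**Proof.** Each finite block contains a mind change of $g$ on $S$. So there are only finitely many blocks, some $\sigma$ is final, and $S=\sigma\#^\infty$. All inputs $(x,z)$ received once $\sigma$ is stored are skipped. Since $z\in J(x,z)$ and $c$ is unbounded, arbitrarily long runs of pauses are quiet after $\sigma$. Thus $g$ converges on $S$ to $g^*(\sigma)$, while $h_J$ converges to $\mathrm{pad}(g^*(\sigma),\sigma)$. $\square$

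To apply the lemma, it suffices to put the missing elements of $L$ back into $S$ without disturbing $g$.

## 4. Comparison of counter types

Theorem 4.1 compares unbounded counters with having no counter. Theorems 4.2 and 4.3 give the two groups of equivalent types, and Theorem 4.4 separates the groups. Together they prove Theorem 1.1.

**Theorem 4.1.** *The inclusion $\mathbf{It}\subseteq\mathbf{It}[\mathrm R_{\sup=\infty}]$ is proper, but both sides contain the same classes of infinite languages.*

**Proof.** If $T$ is a text for an infinite language, then $i\mapsto|T(i)|$ is unbounded. Hence $h(p,x)=g(p,x,|x|)$ learns every infinite language that $g$ learns with $\mathrm R_{\sup=\infty}$.

For the separation, consider the class of all languages
$$K_e=\begin{cases}\{\langle e,i\rangle\mid i\le\varphi_e(0)\},&\text{if }\varphi_e(0)\text{ is defined};\\ \{\langle e,i\rangle\mid i\in\mathbb N\},&\text{otherwise.}\end{cases}$$
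A learner with an unbounded counter reads $e$ from the first number it sees, stores $e$, and conjectures the infinite alternative. At each later counter value $z$ it runs $\varphi_e(0)$ for $z$ steps. If this computation halts, it switches permanently to the finite alternative. This learns every $K_e$.

Suppose $h$ learns every $K_e$ without a counter. Let $\sigma_{e,n}=\#\langle e,0\rangle\#\langle e,1\rangle\cdots\#\langle e,n\rangle$. By the recursion theorem there is an $e$ such that $\varphi_e(0)$ searches, by dovetailing, for an $n$ satisfying
$$h(p,\#)=p\quad\text{and}\quad\langle e,n+1\rangle\in W_p,\qquad\text{where }p=h^*(\sigma_{e,n}),$$
and outputs the first one found. If none is found, then $\bigcup_n\sigma_{e,n}$ is a text for the infinite set $K_e$. As $h$ succeeds on this text, every large $n$ qualifies, a contradiction. So $\varphi_e(0)=n$ for some $n$. On the text $\sigma_{e,n}\#^\infty$ for $K_e$, the learner converges to $p$, although $\langle e,n+1\rangle\in W_p\setminus K_e$. This is again a contradiction. $\square$

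When counter values may repeat, the missing data can be *inserted* into $S$. This handles all four weaker types at once.

**Theorem 4.2.** *If $\vec{\mathrm R}\cap\mathrm R_{\mathrm{onto}}\subseteq R\subseteq\mathrm R_{\sup=\infty}$, then $\mathbf{It}[R]=\mathbf{It}[\mathrm R_{\sup=\infty}]$.*

**Proof.** Only "$\subseteq$" needs an argument. Let $g$ learn $L$ with $R$, and hence with $\mathrm{Id}$. Put
$$J(x,z)=\{0,|x|,z\}.$$
Run $h_J$ on a text for $L$ with an unbounded counter, and let $S$ be the simulated text.

Let $x\in L\setminus\mathrm{content}(S)$. The first occurrence of $x$ was skipped, say at $\sigma$. Put $j=x$ if $\sigma$ is final and $j=0$ otherwise, and let $t_x=\mathrm{len}(\sigma)+j$. In both cases $S[t_x]=\sigma\#^j$, and $\#^jx$ is quiet after $\sigma$. Therefore
$$g\bigl(g^*(S[t_x]),x,t_x\bigr)=g^*(S[t_x]).\tag{1}$$

For each $t$, only finitely many $x$ have $t_x=t$. Indeed, only finitely many stored sequences have length at most $t$. Each non-final one is kept for finitely many steps, and the final one contributes at most one such $x$.

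Now take the sequence of pairs $(S(t),t)$ and insert each $(x,t_x)$ just before $(S(t_x),t_x)$. The result is a text for $L$ with a non-decreasing surjective counter, so $g$ converges on it to an index for $L$. By (1) and induction on $t$, the inserted pairs merely repeat conjectures that $g$ makes on $S$. Hence $g$ converges to the same index on $S$, and Lemma 3.1 applies. $\square$

The identity counter allows no insertions. However, if the simulator has a strictly increasing counter, then each skipped datum has a pause of its own to *overwrite*.

**Theorem 4.3.** $\mathbf{It}[\mathrm{Id}]=\mathbf{It}[\vec{\mathrm R}^!]$.

**Proof.** Again only "$\subseteq$" needs an argument. Let $g$ learn $L$ with $\mathrm{Id}$, and put
$$J(x,z)=\{z,z+1\}.$$
Run $h_J$ on a text for $L$ with a strictly increasing counter, and let $S$ be the simulated text.

Suppose $(x,z)$ is skipped at $\sigma$. The block of $\sigma$ is either $\#^\infty$, or it is $\#^jx'$ for a later input $(x',z')$, where $j\ge z'>z$. In both cases it begins with $\#^{z+1}$. So position $t=\mathrm{len}(\sigma)+z$ of $S$ lies in this block and holds a pause. Distinct skipped inputs get distinct positions, because blocks do not overlap and counter values do not repeat. Since $\#^zx$ and $\#^{z+1}x$ are both quiet after $\sigma$,
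$$g\bigl(g^*(S[t]),x,t\bigr)=g^*(\sigma\#^zx)=g^*(\sigma\#^{z+1})=g^*(S[t+1]).\tag{2}$$

Write every skipped datum into its position, obtaining $S'$. Only pauses were overwritten, so $S'$ is a text for $L$. By (2) and induction, $g^*(S'[t])=g^*(S[t])$ for all $t$. Hence $g$ converges on $S$ to an index for $L$, and Lemma 3.1 applies. $\square$

It remains to separate the two groups. The idea is to record a number $n$ in the language twice: as the last subscript in a list, and as the label of a batch of $n+1$ elements. If the first list element arrives with counter value $t$, the learner watches subscripts up to $t$. For $n<t$, this reveals $n$. For $n\geq t$, the batch is too large to have passed already, and it reveals $n$.

**Theorem 4.4.** *There is a uniformly decidable class $\mathcal L\in\mathbf{It}[\vec{\mathrm R}^!]\setminus\mathbf{It}[\vec{\mathrm R}]$, each member of which contains all odd numbers.*

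**Proof.** Let $a_{k,i}=4\langle k,i\rangle$ and $D_m=\{4\langle m,j\rangle+2\mid j\le m\}$. The batches $D_m$ are pairwise disjoint, contain no $a_{k,i}$, and have $m+1$ elements each. Let $B_n$ be the union of $D_0,\dots,D_n$ and the odd numbers, and put
$$B=\bigcup_nB_n,\qquad M_k=B_k\cup\{a_{k,i}\mid i\in\mathbb N\},\qquad L_{k,n}=B_n\cup\{a_{k,i}\mid i\le n\}.$$
The class $\mathcal L$ consists of $B$, all $M_k$, and all $L_{k,n}$ with $k<n$.

**Claim 1.** $\mathcal L\in\mathbf{It}[\vec{\mathrm R}^!]$.

*Proof.* The learner keeps a fixed index for $B$ until a first datum $a_{k,i}$ arrives, say with counter value $t$. As the counter is strictly increasing, at most $t$ data precede this step. From this step on, the learner stores $k$, $t$ and
$$\begin{aligned}u&=\max\{\min(i,t)\mid a_{k,i}\text{ has been seen}\},\\ v&=\max\bigl(\{k\}\cup\{m\mid\text{an element of }D_m\text{ has been seen since this step}\}\bigr).\end{aligned}$$
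Its conjecture is a padded index, computed from $(k,t,u,v)$, for
$$\begin{cases}L_{k,u},&\text{if }u<t;\\ L_{k,v},&\text{if }u=t\text{ and }v>k;\\ M_k,&\text{if }u=t\text{ and }v=k.\end{cases}$$

The learner clearly succeeds on $B$. On any other member of $\mathcal L$, both $u$ and $v$ are non-decreasing and bounded, so the learner converges. We check the limit values.

- On $M_k$, they are $u=t$ and $v=k$.
- On $L_{k,n}$ with $n<t$, we get $u=n<t$.
- On $L_{k,n}$ with $n\geq t$, we get $u=t$. As $D_n$ has more than $t$ elements, one of them arrives after the first $a_{k,i}$. Thus $v=n>k$.

In each case the final conjecture is correct. $\square$

**Claim 2.** $\mathcal L\notin\mathbf{It}[\vec{\mathrm R}]$.

*Proof.* Suppose otherwise. All members of $\mathcal L$ are infinite, so by Theorems 4.2 and 4.1 some $h$ learns $\mathcal L$ without a counter.

Say that a finite sequence $\sigma$ over $L$ *locks* $L$ if $p=h^*(\sigma)$ is an index for $L$ and $h(p,x)=p$ for all $x\in L$. Every finite sequence over a language $L\in\mathcal L$ extends to one that locks $L$. To see this, continue it by listing each element of $L$ infinitely often, and cut once $h$ has converged.

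Let $\sigma$ lock $B$, and choose $k$ with $\mathrm{content}(\sigma)\subseteq B_k$. Since $B_k\subseteq M_k$, some extension $\sigma\tau$ locks $M_k$. Choose $n>k$ with $\mathrm{content}(\sigma\tau)\subseteq L_{k,n}$. Let $\rho$ list the finite set $B_n\setminus B_k=L_{k,n}\setminus M_k$, and let $U$ be a text without pauses for $L_{k,n}\cap M_k$. Then
$$\sigma\rho\tau U$$
is a text for $L_{k,n}$. Since $\sigma$ locks $B$, we have $h^*(\sigma\rho)=h^*(\sigma)$, and hence $h^*(\sigma\rho\tau)=h^*(\sigma\tau)$. This is an index for $M_k$, and no datum of $U$ changes it. But $M_k\neq L_{k,n}$, a contradiction. $\square$

The two claims prove the theorem. $\square$

In particular, whenever two of the six types differ in power, the single class $\mathcal L$ witnesses the difference. This also yields Corollary 3.3 of [10], which says that such a witness can be chosen with all its languages containing all odd numbers.

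## 5. Conclusion

The equivalences in Theorem 1.1 reflect two ways of returning skipped data to a simulated text: inserting them at repeated counter values, and writing them over pauses. The advantage of a strictly increasing counter comes down to counting.

The proofs also show that the two separations have different causes. Allow learners to be arbitrary partial functions. The proof of Claim 2 and the simulations behind it remain valid, so $\mathcal L$ is still not learnable with any of the four weaker types. The first separation, however, disappears: one may now take $J(x,z)=\mathbb N$ in the proof of Theorem 4.2, and then $h_J$ ignores its counter. In the terms used by Case and Kötzing [2], the benefit of unboundedness is computational, while the benefit of strict monotonicity is topological.
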